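# How fast must the selection probabilities of an adaptive Gibbs sampler converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive random scan Gibbs sampler can be transient even though its selection probabilities $\alpha_n$ converge to those of an ergodic sampler. We find the speed of convergence that rules this out for every target. The rate $o(n^{-1/2})$ is always sufficient, and the rate $O(n^{-1/2})$ is not. More precisely, the sampler is ergodic if the $\chi^2$-divergence of $\alpha_n$ from its limit is on average at most $\kappa/n$ for some $\kappa<4$, and the constant 4 is optimal. For Metropolis-within-Gibbs the optimal constant is 2. If variances under the limiting sampler decay like $n^{-a}$, the optimal constants become $4(1+a)$ and $2(1+a)$. No drift, tail or containment condition is assumed.

## 1. Introduction

A random scan Gibbs sampler for a distribution $\pi$ repeatedly picks a coordinate and redraws it from its full conditional distribution. Its efficiency depends on the probabilities with which the coordinates are picked. Adaptive samplers try to learn these from the output, using a vector $\alpha_n$ at time $n$ that depends on the past. The resulting process is not Markov, and its convergence to $\pi$ has to be proved.

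Levine and Casella [14, Theorem 2.1] asserted that it is enough for $\alpha_n$ to converge almost surely to a fixed $\alpha$ whose sampler is ergodic. This criterion is attractive because it asks nothing about the tails of $\pi$. Łatuszyński and Rosenthal [13] disproved it. In their example the state space is an infinite staircase, and a small bias in $\alpha_n$ pushes the process up it for ever. That bias, however, vanishes only at a doubly logarithmic rate. This suggests a question.

*Is there a rate of convergence of $\alpha_n$ that makes the Levine–Casella assertion true for every target, and what is the slowest such rate?*

It is not obvious that the answer should be independent of the target, since an ergodic Gibbs sampler can mix arbitrarily slowly.

The existing positive results restrict the kernels or modify the algorithm. Uniform ergodicity is assumed in [13]. Łatuszyński, Roberts and Rosenthal [12] also treat Metropolis-within-Gibbs under tail conditions. Chimisov, Łatuszyński and Roberts [4] treat a modified algorithm under geometric ergodicity. The general theory of adaptive MCMC relies on containment [17], on drift conditions for the whole family of kernels [2, 3, 7], on adapting only inside a compact set [6], or on assuming that the process is bounded in probability [5]. The best target-free condition known to us comes from classical measure theory. If $\sum_n|\alpha_n-\alpha|^2<\infty$ a.s., then by [8] the law of the adaptive process is absolutely continuous with respect to that of the limiting chain, and ergodicity follows. The threshold lies beyond the reach of this argument: we show that the sum, suitably weighted, may diverge like $\kappa\log n$ for any $\kappa<4$, and that no larger constant is possible.

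A phase transition at the scale $n^{-1/2}$ is also known in ergodic theory. Bernoulli shifts with marginals $\frac12+c/\sqrt n$ are conservative for small $c$ and dissipative for large $c$ (Vaes and Wahl [19], Kosloff and Soo [10]). There the bias is deterministic, and we do not use those results.

Section 2 fixes notation and defines the rate condition. Section 3 gives two counter-examples, one for the constant and one for the exponent. Section 4 proves the main result, Theorem 4.1, and shows that escaping to infinity costs at least $(4-o(1))\log n$ in accumulated divergence. Section 5 covers Metropolis-within-Gibbs. The counter-examples are verified in Sections 6 and 7.

## 2. Preliminaries

Let $\pi$ be a probability measure on $\mathcal X\subseteq\mathcal X_1\times\dots\times\mathcal X_d$, with a countably generated $\sigma$-field. Let $P_i$ be the kernel that redraws coordinate $i$ from $\pi(\cdot\,|\,x_{-i})$. For a probability vector $\beta$, the random scan Gibbs sampler `RSG`$(\beta)$ has kernel $P_\beta=\sum_i\beta_iP_i$. We use the algorithm names of [13].

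**Algorithm 2.1** (`AdapRSG`). Start from $X_0=x_0$ and $\alpha_0$. For $n\ge1$:

1. Compute a probability vector $\alpha_n=R_n(\alpha_{n-1},X_{n-1},\dots,X_0)$.
2. Pick $i$ with probability $\alpha_{n,i}$.
3. Draw $X_n\sim P_i(X_{n-1},\cdot)$.

The algorithm `AdapRSMwG` is the same, except that $P_i$ is a fixed Metropolis–Hastings update of coordinate $i$. In both cases each $P_i$ is $\pi$-reversible. We write $\mathcal F_n$ for the history up to time $n$, and $\pi_n$ for the law of $X_n$.

Fix a probability vector $\alpha\in(0,1)^d$ and put $P=P_\alpha$. The conditions of [14] are:

- **(i)** $\alpha_n\to\alpha$ a.s.
- **(ii)** $\|P^n(x,\cdot)-\pi\|_{TV}\to0$ for $\pi$-a.e. $x$.

To measure the speed in (i), let
$$\chi(\beta)^2=\sum_{i=1}^d\frac{(\beta_i-\alpha_i)^2}{\alpha_i},\qquad \chi_n=\chi(\alpha_n),\qquad A_n=\sum_{k=1}^n\chi_k^2 .$$
For $\kappa>0$ define
$$W_n=\max_{1\le t\le n}\big\{A_n-A_t-\kappa\log(n/t)\big\}.$$
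Equivalently, $W_1=0$ and
$$W_n=\Big(W_{n-1}+\chi_n^2-\kappa\log\frac n{n-1}\Big)^+ .\tag{1}$$
Thus $W_n$ is the debt run up by a rule that spends $\chi_n^2$ at time $n$ out of an allowance of about $\kappa/n$. Our rate condition is:

- **(iii$_\kappa$)** The sequence $(W_n)$ is bounded in probability.

By (1), both (i) and (iii$_\kappa$) hold if $\limsup_n n\chi_n^2<\kappa$ a.s. They also hold if $A_\infty<\infty$ a.s.

Finally, let $v(n)=\sup_{0\le g\le1}\operatorname{Var}_\pi(P^ng)$. Condition (ii) implies $v(n)\to0$. For $a\ge0$ consider:

- **(iv$_a$)** $v(n)=O(n^{-a})$.

Condition (iv$_0$) always holds, so the case $a=0$ of each result below concerns arbitrary ergodic samplers.

We use the following fact several times. For $a,c>0$ and a nonnegative sequence $(e_n)$,
$$e_{n+1}\le e_n-c\,e_n^{1+1/a}\ \text{ for all }n\ge0\quad\Longrightarrow\quad e_n\le\big(a/(cn)\big)^a .\tag{2}$$
Indeed, while $e_n$ is positive, $e_n^{-1/a}$ grows by at least $c/a$ at each step.

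## 3. Two counter-examples

In both examples $d=2$ and $\alpha=(\frac12,\frac12)$, so $\chi_n=2|\alpha_{n,1}-\frac12|$. The state spaces are countable and $P$ is irreducible and aperiodic, so (ii) holds. All selection probabilities lie in $[\frac14,\frac34]$. We write $X_n\to\infty$ if every finite set is visited only finitely often.

The first example uses the staircase of [13], with a bias that depends on the position instead of the time.

**Example 3.1.** Let $s>1$, let $N$ be a large integer, and put
$$\mathcal X=\{(i,j):j\ge N,\ i\in\{j,j+1\}\},\qquad\pi(i,j)\propto(i+j)^{-s}.$$
A state is determined by $k=i+j$, and exactly one of the two coordinate updates can increase $k$. The rule gives that coordinate the probability
$$\frac12+\frac{s+1}{2k}.$$
Each full conditional is supported on at most two points. In the Metropolis-within-Gibbs version, the other point (if there is one) is proposed with a fixed probability $u\in(0,1)$, and otherwise the current point is proposed.

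**Proposition 3.2.** *Let $a\ge0$. Let $\kappa>4(1+a)$ for `AdapRSG`, or $\kappa>2(1+a)$ for `AdapRSMwG`. The parameters of Example 3.1 can be chosen so that, from every starting state, (i), (ii), (iii$_\kappa$) and (iv$_a$) hold and $\limsup_n A_n/\log n\le\kappa$ a.s., but $X_n\to\infty$ a.s.*

Proposition 3.2 controls $n\chi_n^2$ only on average. A deterministic bound calls for a different geometry, because a process that slips down the staircase would find the permitted bias too weak to lift it again. The next example lets the process recover from such slips.

**Example 3.3.** For a word $o$ in the letters $\mathsf L,\mathsf R$, let $e(o)=\#\mathsf R-\#\mathsf L$. Call $o$ a *node* if $e\ge0$ on all its prefixes, including $o$ itself. Its *generation* is its length. Put
$$\Lambda=10^5,\qquad w(o)=\Lambda^{\#\mathsf L-2\#\mathsf R},\qquad\ell_c=2^c\ell_0,\qquad\rho_c=\Lambda^{-4/(\ell_c-1)},$$
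where $\ell_0$ is a large integer. Join each node $o$ of generation $c$ to each of its children by a path of $\ell_c$ weighted edges.

- On the *left arm*, which leads to $o\mathsf L$ and exists when $e(o)\ge1$, all weights equal $\Lambda w(o)$.
- On the *right arm*, which leads to $o\mathsf R$, the successive weights are $\Lambda^2w(o)\rho_c^k$ for $k=0,\dots,\ell_c-1$.

This defines a rooted tree in which the edge entering a node $o$ has weight $w(o)$. Since $w(o)\le\Lambda^{-c/2}$ in generation $c$, the total weight is at most $\sum_c2^c\cdot2\ell_c\Lambda^{2-c/2}<\infty$.

Let $\mathcal X$ be the set of edges, with $\pi$ proportional to weight. The two coordinates of an edge are its endpoints at even and at odd distance from the root. A Gibbs update therefore keeps one endpoint and draws an edge at that endpoint with probability proportional to weight.

Let $M$ be a large constant. At step $n$, the rule keeps the endpoint farther from the root with probability $\frac12+b$, where
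$$b=b_c:=\frac{1-\rho_c}{2(1+\rho_c)}$$
if $X_{n-1}$ lies on the right arm of a node of generation $c$ and $n\le10M\ell_c^2$. In all other cases $b=0$.

**Proposition 3.4.** *For suitable $\ell_0$ and $M$, there is a constant $c_0$ such that the sampler of Example 3.3 satisfies $|\alpha_n-\alpha|\le c_0/\sqrt n$ for all $n$ and all trajectories. Nevertheless $\mathbb P(X_n\to\infty)>0$ from some starting state of positive $\pi$-mass. In particular, the sampler is not ergodic.*

## 4. Ergodicity of adaptive random scan Gibbs samplers

**Theorem 4.1.** *Assume (ii) and (iv$_a$) for some $a\ge0$, and let $\kappa<4(1+a)$. There is a set $\mathcal X_0$ with $\pi(\mathcal X_0)=1$, not depending on the update rule, with the following property. If `AdapRSG` starts in $\mathcal X_0$ and satisfies (i) and (iii$_\kappa$), then*
$$\|\pi_n-\pi\|_{TV}\to0,$$
*and $n^{-1}\sum_{k\le n}f(X_k)\to\pi(f)$ in probability for every bounded measurable $f$.*

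**Remark 4.2.**

1. With $a=0$, the theorem makes the assertion of [14] true for every target when $|\alpha_n-\alpha|=o(n^{-1/2})$ a.s. By Proposition 3.4, $o$ cannot be replaced by $O$.
2. For $\alpha=(\frac12,\frac12)$ it is enough that eventually $|\alpha_{n,1}-\frac12|\le c/\sqrt n$, for a constant $c<1$.
3. By Proposition 3.2, the constant $4(1+a)$ is optimal for every $a\ge0$.
4. We do not settle the borderline case $\kappa=4(1+a)$. Nor do we find the best constant under the stronger, pointwise hypothesis $n\chi_n^2\le\kappa$. For $a=0$ our results place that constant in $[4,\infty)$.

The proof bounds all update rules at once by a nonlinear operator that charges each rule for its bias. We show that this operator does not increase the $L^r(\pi)$ norm. That property replaces stationarity in an argument modelled on Kac's return time formula [9].

Since $\kappa<4(1+a)$, we can fix a large $r\ge2$ and then $\theta$ so that
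$$\theta>\frac1{4(r-1)},\qquad\gamma:=\theta\kappa<\frac{1+a}r.\tag{3}$$
For $\delta>0$ and bounded measurable $f\ge0$, define
$$Tf(x)=\sup_{\beta:\ \chi(\beta)\le\delta}e^{-\theta\chi(\beta)^2}P_\beta f(x).$$
The supremum is over probability vectors. It can be restricted to a countable dense set, so $Tf$ is measurable.

**Lemma 4.3.** *There is $c>0$ such that, for all sufficiently small $\delta$ and all bounded $f\ge0$,*
$$\pi\big((Tf)^r\big)\le\pi(f^r)-c\big[\pi(f^r)-\pi\big((Pf)^r\big)\big]\le\pi(f^r).$$

*Proof.* The second inequality is Jensen's. For the first, let
$$h(y,t)=y^r-t^r-rt^{r-1}(y-t)\ge0\qquad(y,t\ge0).$$
For $z\in[0,\infty)^d$ put $\bar z=\sum_i\alpha_iz_i$ and $\sigma^2=\sum_i\alpha_i(z_i-\bar z)^2$, and define
$$J(z)=\sum_i\alpha_iz_i^r-\bar z^r,\qquad H(z)=\min_{y\ge0}\sum_i\alpha_ih(y,z_i).$$

Take $z_i=P_if(x)$. Since $P_i$ is a conditional expectation, $f-P_if$ is orthogonal to $(P_if)^{r-1}$. Hence $\pi(h(f,P_if))=\pi(f^r)-\pi((P_if)^r)$. Using $y=f(x)$ in the definition of $H$, we get
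$$\pi\big(J(z)+H(z)\big)\le\pi(f^r)-\pi\big((Pf)^r\big).\tag{4}$$
By Cauchy–Schwarz, $P_\beta f(x)\le\bar z+\chi(\beta)\sigma$. So it is enough to find $c\in(0,1)$ such that, for small $\delta$ and all $z$,
$$\sup_{0\le t\le\delta}e^{-r\theta t^2}(\bar z+t\sigma)^r-\bar z^r\le(1-c)\big(J(z)+H(z)\big).\tag{5}$$

Both sides are homogeneous of degree $r$, so we may assume $\bar z=1$. This confines $z$ to a compact set.

As $\sigma\to0$, all $z_i$ tend to 1. So does the minimiser in $H$, which lies between $\min_i z_i$ and $\max_i z_i$. By Taylor's formula, *each* of $J$ and $H$ equals $(\frac12r(r-1)+o(1))\sigma^2$. The left side of (5) is at most
$$e^{r\sigma^2/(4\theta)}-1=\Big(\frac r{4\theta}+o(1)\Big)\sigma^2 .$$
By (3), there are therefore $c\in(0,1)$ and $\sigma_0>0$, independent of $\delta$, such that (5) holds when $\sigma\le\sigma_0$.

For $\sigma\ge\sigma_0$, strict convexity and compactness bound $J$ away from zero, while the left side of (5) is uniformly $O(\delta)$. So (5) holds there too once $\delta$ is small. ∎

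Fix such a $\delta$, small enough also that $e^{-\theta\chi(\beta)^2}\beta_i\ge\alpha_i/2$ for all $i$ whenever $\chi(\beta)\le\delta$. Then $T-\frac12P$ is a supremum of positive kernels. Consequently, for $0\le f\le g$ and constants $b\ge0$,
$$T1=1,\qquad Tf\ge Pf,\qquad T(f+b)\le Tf+b,\qquad Tg-Tf\ge\tfrac12P(g-f).\tag{6}$$

We next use the existence of small sets [15, Theorem 5.2.1]. Suppose $\pi(D)>0$, and every subset of $D$ of positive measure is accessible from every point of $D$. Then there are $C\subseteq D$ with $\pi(C)>0$, an integer $m\ge1$ and $\varepsilon\in(0,1)$ such that
$$2^{-m}P^m(x,\cdot)\ge\varepsilon\,1_C(x)\,\nu(\cdot),\qquad\nu=\pi(\cdot\,|\,C).\tag{7}$$
By (ii), every set of positive measure satisfies this hypothesis after a null set is removed. Fix $C,m,\varepsilon$. In the spirit of Nummelin's splitting [16], put
$$S=T^m,\qquad Kf=Sf-\varepsilon1_C\,\nu(f).$$
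By (6) and (7), $K$ is monotone, $0\le Kf\le Sf$, and
$$K(f+b)\le Kf+b(1-\varepsilon1_C).\tag{8}$$
By Lemma 4.3, neither $S$ nor $K$ increases the $L^r(\pi)$ norm. The next lemma turns a loss of norm into a bound that holds at every point.

**Lemma 4.4.** *Let $B=\varepsilon^{-1}\pi(C)^{-1/r}$. For bounded $g\ge0$ and $j\ge1$,*
$$0\le S^jg-K^jg\le\max_{0\le i<j}\nu(S^ig)\le B\big[\pi(g^r)-\pi\big((K^jg)^r\big)\big]^{1/r}.$$

*Proof.* Let $D_j=S^jg-K^jg$ and $b_j=\max_{i<j}\nu(S^ig)$, with $D_0=b_0=0$. We have
$$D_{j+1}=K(S^jg)-K(K^jg)+\varepsilon1_C\,\nu(S^jg).$$
If $0\le D_j\le b_j$, then monotonicity and (8) give
$$\varepsilon1_C\,\nu(S^jg)\le D_{j+1}\le b_j(1-\varepsilon1_C)+\varepsilon1_C\,\nu(S^jg)\le b_{j+1}.$$
This proves the first two inequalities by induction. For $i<j$, the lower bound just obtained and the inequality $(y-t)^r\le y^r-t^r$ for $y\ge t\ge0$ give
$$\big(\nu(S^ig)/B\big)^r\le\pi(D_{i+1}^r)\le\pi\big((S^{i+1}g)^r\big)-\pi\big((K^{i+1}g)^r\big)\le\pi(g^r)-\pi\big((K^jg)^r\big).\qquad∎$$

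Let $f_k=K^k1$ and $N_k=\pi(f_k^r)$. Both decrease in $k$. One can think of $f_k(x)$ as the largest penalised probability of avoiding regeneration for $mk$ steps from $x$. The next proof follows the weak Poincaré method [18, 1].

**Lemma 4.5.** *We have $N_k\to0$ and $N_k=O(k^{-a})$.*

*Proof.* Put $\Delta_k=N_k-N_{k+1}$ and $g=f_k^{r/2}$, so that $0\le g\le 1$. We have $N_{k+1}\le\pi((Tf_k)^r)$ and $(Pf_k)^{r/2}\le Pg$. So Lemma 4.3 gives
$$\Delta_k\ge c\big[\pi(g^2)-\pi((Pg)^2)\big].$$
Since $P$ is a self-adjoint contraction and $1-\lambda^{2n}\le n(1-\lambda^2)$ on $[-1,1]$, it follows that
$$\operatorname{Var}_\pi(g)\le n\Delta_k/c+v(n)\qquad(n\ge1).$$

Lemma 4.4 with $j=1$ gives $\nu(f_k)\le B\Delta_k^{1/r}$. By Markov's inequality, $g^2\le(2B)^r\Delta_k$ on a set of $\pi$-measure at least $\pi(C)/2$. Averaging $\pi(g)^2\le2g^2+2(g-\pi(g))^2$ over that set gives
$$\pi(g)^2\le2(2B)^r\Delta_k+4\operatorname{Var}_\pi(g)/\pi(C).$$
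Since $N_k=\pi(g)^2+\operatorname{Var}_\pi(g)$, there is a constant $c_1$ with
$$N_k\le c_1\big(n\Delta_k+v(n)\big)\qquad\text{for all }k\ge0,\ n\ge1.$$

Letting $k\to\infty$ and then $n\to\infty$ shows that $N_k\to0$. If $a>0$ and $N_k>0$, choose $n$ of order $N_k^{-1/a}$ with $c_1v(n)\le N_k/2$. Then $\Delta_k\ge c_2N_k^{1+1/a}$ for a constant $c_2>0$, and (2) applies. ∎

**Lemma 4.6.**

*(a) For every integer $q\ge1$ there is a function $\varphi_q$ with $f_{2q}\le\varphi_q\le f_q$ and*
$$S^j\varphi_q\le\varphi_q+B(jN_q/q)^{1/r}\qquad\text{for all }j\ge1.$$

*(b) The function $\Phi=\sum_{l\ge0}2^{l\gamma}f_{2^l}$ is finite $\pi$-a.e.*

*Proof.* (a) The minimum of $N_k+kN_q/q$ over $k\ge q$ is attained at some $k\le2q$. For this $k$ we have $N_k-N_{k+j}\le jN_q/q$ for all $j$. Put $\varphi_q=f_k$ and apply Lemma 4.4, noting that $K^j\varphi_q\le\varphi_q$.

(b) Fix $j\ge0$. By (6) and Lemmas 4.4 and 4.5,
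$$\nu(P^{mj}f_{2q})\le\nu(S^j\varphi_q)\le B\big((j+1)N_q/q\big)^{1/r}=O\big(q^{-(1+a)/r}\big).$$
By (3), $\nu(P^{mj}\Phi)<\infty$. So $\{\Phi=\infty\}$ is $\nu P^{mj}$-null for every $j$. By (ii), $\nu P^{mj}\to\pi$ in total variation, so this set is $\pi$-null. ∎

*Proof of Theorem 4.1.* Let $\mathcal X_0$ be the set of $x$ such that $P^k(x,\{\Phi=\infty\})=0$ for all $k\ge0$. It has full measure by Lemma 4.6(b) and stationarity. Since $\pi_n\le(\min_i\alpha_i)^{-n}P^n(x_0,\cdot)$, a start in $\mathcal X_0$ gives $\Phi(X_n)<\infty$ a.s. for every $n$.

Fix $\eta>0$. By (iii$_\kappa$), choose $w$ with $\mathbb P(W_n>w)\le\eta$ for all $n$. By (i), choose a positive multiple $n_0$ of $m$, and then a constant $M$, so that the events
$$E_n=\{\Phi(X_{n_0})\le M,\ \chi_k\le\delta\text{ for }n_0<k\le n\},\qquad n\ge n_0,$$
all have probability at least $1-\eta$. Define sub-probability measures
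$$\mu_n(f)=\mathbb E\big[e^{-\theta W_n}1_{E_n}f(X_n)\big].$$
Conditioning on $\mathcal F_{n-1}$ and using (1) gives $\mu_n(f)\le(\frac n{n-1})^\gamma\mu_{n-1}(Tf)$ for $n>n_0$. Hence
$$\mu_n(f)\le(n/t)^\gamma\mu_t(T^{n-t}f),\qquad n_0\le t\le n.\tag{9}$$

Put $t_l=2^ln_0$. For large $n$, choose $L$ with $n/4<t_L\le n/2$, and let $q=\lfloor n/(4m)\rfloor$.

*Step 1: $\mu_{t_L}(\varphi_q)\to0$ as $n\to\infty$.* By (9) and Lemma 4.6(a),
$$\mu_{t_{l+1}}(\varphi_q)\le2^\gamma\big[\mu_{t_l}(\varphi_q)+B(t_lN_q/q)^{1/r}\big].$$
Iterating gives
$$\mu_{t_L}(\varphi_q)\le2^{L\gamma}\mu_{n_0}(f_q)+B(t_LN_q/q)^{1/r}\sum_{i=1}^L2^{i(\gamma-1/r)}.$$
Here $2^L$, $t_L$ and $q$ are all of order $n$.

On $\{\Phi\le M\}$, the functions $q^\gamma f_q$ are bounded by $2^\gamma M$ and tend to zero. So the first term vanishes by dominated convergence. If $\gamma<1/r$, the second term is $O(N_q^{1/r})$. Otherwise it is $O(n^{\gamma-(1+a)/r}\log n)$. In either case it vanishes, by Lemma 4.5 and (3).

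*Step 2: sets of small measure have small probability.* Let $D$ be measurable. Write $n-t_L=mj+j'$ with $0\le j'<m$, so that $j\ge2q$. The function $g=T^{j'}1_D$ satisfies $g\le1$ and $\pi(g^r)\le\pi(D)$. By Lemma 4.4,
$$T^{n-t_L}1_D=S^jg\le f_j+B\pi(D)^{1/r}\le\varphi_q+B\pi(D)^{1/r}.$$
We also have $\pi_n(D)\le2\eta+e^{\theta w}\mu_n(1_D)$. So (9) and Step 1 give
$$\limsup_n\pi_n(D)\le2\eta+e^{\theta w}4^\gamma B\,\pi(D)^{1/r}.\tag{10}$$

*Step 3: comparison with the limiting chain.* This is the usual finite-horizon coupling, as in [17]. By (ii), we can choose $k$ so that the right side of (10) is at most $3\eta$ for
$$D=\{x:\|P^k(x,\cdot)-\pi\|_{TV}>\eta\}.$$
Couple the coordinate choices with those of a $P$-chain started at $X_n$. The two processes agree for $k$ steps except with probability at most $\sum_{i=1}^k\mathbb E\|\alpha_{n+i}-\alpha\|_1$, which tends to zero by (i). Thus $\limsup_n\|\pi_{n+k}-\pi\|_{TV}\le4\eta$. Since $\eta$ was arbitrary, $\|\pi_n-\pi\|_{TV}\to0$.

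The same coupling now shows that, for each $k$, the block $(X_{n+1},\dots,X_{n+k})$ converges in total variation to a block $(Y_1,\dots,Y_k)$ of the stationary $P$-chain. Splitting the sum into blocks gives
$$\limsup_n\mathbb E\Big|\frac1n\sum_{i\le n}f(X_i)-\pi(f)\Big|\le\mathbb E\Big|\frac1k\sum_{i\le k}f(Y_i)-\pi(f)\Big|.$$
The right side tends to zero as $k\to\infty$, by the ergodic theorem. ∎

The same constant governs individual trajectories, with no assumption on the update rule.

**Proposition 4.7.** *Assume (ii) and (iv$_a$), and let $\pi(D)>0$. For $\pi$-a.e. starting point and every update rule, `AdapRSG` satisfies*
$$\liminf_{n\to\infty}\frac{A_n}{\log n}\ge4(1+a)$$
*a.s. on the event that $\alpha_n\to\alpha$ and $D$ is visited only finitely often.*

*Proof.* Fix $\kappa<4(1+a)$, choose $C\subseteq D$ in (7), and start in the corresponding $\mathcal X_0$. For $n_0\ge1$ let
$$E=\{X_t\notin D\text{ and }\chi_t\le\delta\text{ for all }t\ge n_0\}.$$
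Since $Kf=Sf$ outside $C$, successive conditioning gives
$$\mathbb E\big[e^{-\theta A_{n_0+mk}}1_E\,\big|\,\mathcal F_{n_0}\big]\le f_k(X_{n_0}).$$
As $\Phi(X_{n_0})<\infty$, the series $\sum_l2^{l\theta\kappa}\exp(-\theta A_{n_0+m2^l})$ converges a.s. on $E$. So $A_{n_0+m2^l}\ge\kappa\log2^l$ for all large $l$. Since $A_n$ is nondecreasing, $\liminf_n A_n/\log n\ge\kappa$ a.s. on $E$. Take the union over $n_0$, and let $\kappa$ increase to $4(1+a)$ along a sequence. ∎

By Proposition 3.2, this bound is also optimal.

## 5. Adaptive random scan Metropolis-within-Gibbs

When the exact draws are replaced by Metropolis steps, the threshold is halved.

**Theorem 5.1.** *Theorem 4.1 and Proposition 4.7 hold for `AdapRSMwG` with $2(1+a)$ in place of $4(1+a)$. This constant is optimal in both statements.*

*Proof.* For $\kappa<2(1+a)$, choose $r$ and $\theta$ as in (3), but with $\theta>1/(2(r-1))$. In the proof of Lemma 4.3, replace $H$ by zero. Then (4) follows from Jensen's inequality $\pi((P_if)^r)\le\pi(f^r)$. The proof of (5) goes through because $r/(4\theta)<\frac12r(r-1)$. So Lemma 4.3 holds. The rest of Section 4 uses only that lemma, the bound on $\gamma$ in (3), and reversibility. Optimality is Proposition 3.2. ∎

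**Remark 5.2.** The terms $J$ and $H$ measure the smoothing caused by the choice of coordinate and by the fresh conditional draw, respectively. An update rule can bias only the first of these. In a Gibbs sampler, to second order, the draw always contributes at least as much as the choice. A Metropolis step can be almost deterministic once the coordinate is chosen, as in Example 3.1 with $u$ close to 1.

## 6. Proof of Proposition 3.2

Put $u=\frac12$ in the Gibbs case. In either case we can choose $s>1+2a$, the value of $u$ if it is free, and $\kappa_1$ so that
$$(s+1)/u<\kappa_1<\kappa.$$
Let $Z_n=X_{n,1}+X_{n,2}$. This is a birth and death chain on $\{2N,2N+1,\dots\}$, and $\chi_n=(s+1)/Z_{n-1}$.

Write $b_k=(s+1)/(2k)$. For $k>2N$, the probabilities of moving up and down in the Gibbs case are
$$p_k=\frac{\frac12+b_k}{1+(1+1/k)^s},\qquad q_k=\frac{\frac12-b_k}{1+(1-1/k)^s}.$$
In the Metropolis case they are $p_k=u(\frac12+b_k)(1+1/k)^{-s}$ and $q_k=u(\frac12-b_k)$. At $k=2N$ the downward move is suppressed. In both cases
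$$p_k+q_k=u+O(k^{-1}),\qquad p_k-q_k=\frac{u(s+2)}{2k}+O(k^{-2}),\tag{11}$$
with constants independent of $N$. Following Lamperti [11], we use powers of $Z_n$ as test functions.

*Transience.* For fixed $y>0$, (11) gives
$$\mathbb E\big[(Z_n/k)^{-y}\,\big|\,Z_{n-1}=k\big]\le1-\frac{uy(s+1-y)}{2k^2}+O(k^{-3}).$$
This includes $k=2N$, since suppressing the downward move lowers the left side. Choose $y$ so small that $u(s+1-y)>(s+1)^2/\kappa_1$, and put $\theta=y/(2\kappa_1)$. For $N$ large it follows that
$$e^{\theta A_n}Z_n^{-y}\ \text{ is a supermartingale.}\tag{12}$$
In particular, $\mathbb E[Z_n^{-y}|\mathcal F_{n-1}]\le Z_{n-1}^{-y}-cZ_{n-1}^{-y-2}$ for some $c>0$. Jensen's inequality and (2) give
$$\mathbb EZ_n^{-y}=O(n^{-y/2}).\tag{13}$$
The supermartingale $Z_n^{-y}$ therefore tends to zero a.s. So $X_n\to\infty$ a.s., and (i) holds.

*Condition (iii$_\kappa$).* Restricting $t$ to powers of 2 in the definition of $W_n$ lowers the maximum by at most $\kappa\log2$. So (12) and (13) give
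$$\mathbb E\big[(Z_n/\sqrt n)^{-y}e^{\theta W_n}\big]\le2^{\theta\kappa}\sum_{2^l\le n}\Big(\frac{2^l}n\Big)^{\theta\kappa}n^{y/2}\,\mathbb EZ_{2^l}^{-y}=O\Big(\sum_{2^l\le n}\Big(\frac{2^l}n\Big)^{\theta(\kappa-\kappa_1)}\Big)=O(1).$$
By (11), $\mathbb EZ_n^2=O(n)$, so $Z_n/\sqrt n$ is bounded in probability. Hence so is $W_n$.

*Growth of $A_n$.* By (12), $A_n-\kappa_1\log Z_n^2$ is a.s. bounded above. By Markov's inequality and Borel–Cantelli, a.s. $Z_{2^l}^2\le l^22^l$ for all large $l$. Since $A_n$ is nondecreasing, $\limsup_n A_n/\log n\le\kappa_1$ a.s.

*Condition (iv$_a$).* Identify states with $k$. The Dirichlet form $\mathcal E(g)=\pi(g(I-P)g)$ is comparable to $\sum_jj^{-s}(g_{j+1}-g_j)^2$. By Cauchy–Schwarz,
$$(g_k-g_{2N})^2\le2\sqrt k\sum_{j<k}\sqrt j\,(g_{j+1}-g_j)^2.$$
Multiplying by $k^{-s-2}$ and summing gives $\sum_kk^{-s-2}(g_k-g_{2N})^2\le c_1\mathcal E(g)$. For $0\le g\le1$ and $R\ge1$, splitting at $k=R$ then gives
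$$\operatorname{Var}_\pi(g)\le c_2\big(R^2\mathcal E(g)+R^{1-s}\big).$$
Optimising over $R$ yields $\mathcal E(g)\ge c_3\operatorname{Var}_\pi(g)^{1+2/(s-1)}$.

The holding probabilities of $P$ are bounded away from zero, so $\operatorname{Var}_\pi(g)-\operatorname{Var}_\pi(Pg)\ge c_4\mathcal E(g)$. Applying (2) to $\operatorname{Var}_\pi(P^ng)$ gives $v(n)=O(n^{-(s-1)/2})$. Since $(s-1)/2>a$, condition (iv$_a$) holds. ∎

## 7. Proof of Proposition 3.4

We have $b_c\le\log\Lambda/(\ell_c-1)\le2\log\Lambda/\ell_c$. This bias is used at time $n$ only if $\ell_c^2\ge n/(10M)$. So every trajectory satisfies
$$|\alpha_{n,1}-\tfrac12|\le2(\log\Lambda)\sqrt{10M/n}.$$
It remains to prove that the process can escape.

Let $V_n$ be the endpoint kept at step $n$. This is a time-inhomogeneous Markov chain on the vertices of the tree. It picks an incident edge with probability proportional to weight. It then crosses that edge with probability $\frac12+b$ if the crossing leads away from the root, and with probability $\frac12-b$ otherwise. Here $b$ is the bias in force on that edge.

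**Lemma 7.1.** *The constants $\ell_0$ and $M\ge100$ can be chosen so that the following holds. Suppose $V_t=o$, a node of generation $c$ with $e(o)\ge1$. Let $t'$ be the first later time at which $V$ is at a different node. Then, conditionally on the past:*

*(a) $\mathbb E(t'-t)\le M\ell_c^2/100$;*

*(b) $V_{t'}$ is the parent of $o$ with probability at most $1/100$;*

*(c) if $t<8M\ell_c^2$, then $V_{t'}=o\mathsf L$ with probability at most $1/100$.*

*Proof.* Until time $t'$, the chain stays on the three arms that meet at $o$.

(a) Inside these arms, each of the two possible moves has probability $\frac14+O(1/\ell_c)$, with a constant depending only on $\Lambda$. For large $\ell_0$, the chain leaves $o$ at each visit with probability at least $\frac14$. Let
$$g(x)=\exp\big(\zeta\operatorname{dist}(o,x)/\ell_c\big).$$
If $\ell_0\ge\zeta$, the expected increment of $g$ inside an arm is at least $g(x)(\zeta^2/8-O(\zeta))/\ell_c^2$. At $o$ it is at least $\zeta/(4\ell_c)$. Choose $\zeta$ and then $\ell_0$ large, so that both are at least $\ell_c^{-2}$. Since $g\le e^\zeta$ on the three arms, optional stopping gives $\mathbb E(t'-t)\le e^\zeta\ell_c^2$. Take $M=100e^\zeta$.

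(b) Let $\psi$ be harmonic on the three arms for the unbiased chain, with value 1 at the parent and 0 at both children. It decreases along every edge directed away from the root. So $\psi(V_n)$ is a supermartingale up to time $t'$, whichever biases are in force.

Regard weights as conductances. Then $\psi(o)$ is at most the resistance of the left arm divided by that of the incoming arm. The former equals $\ell_c/(\Lambda w(o))$. The latter is at least
$$\frac1{w(o)}\sum_{k=0}^{\ell_{c-1}-1}\rho_{c-1}^k\ge\frac{(1-\Lambda^{-4})(\ell_{c-1}-1)}{4w(o)\log\Lambda}\ge\frac{\ell_c}{16w(o)\log\Lambda}.$$
Thus $\psi(o)\le16(\log\Lambda)/\Lambda<1/100$.

(c) Let $\xi$ equal $1/\Lambda$ at $o$ and on the incoming arm. Extend it linearly along the other two arms, to the value 1 at $o\mathsf L$ and 0 at $o\mathsf R$.

Up to time $10M\ell_c^2$, the two moves inside the right arm both have probability $\rho_c/(1+\rho_c)^2$. Inside the left arm they both have probability $\frac14$. At $o$, the drift of $\xi$ is a positive multiple of
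$$\tfrac12\Lambda(1-\Lambda^{-1})-(\tfrac12+b_c)\Lambda<0.$$
So $\xi(V_n)$ is a supermartingale until the earlier of $t'$ and $10M\ell_c^2$. The probability of exiting at $o\mathsf L$ by then is at most $1/\Lambda$. By (a) and Markov's inequality, $\mathbb P(t'>10M\ell_c^2)\le1/200$. Adding the two bounds proves (c). ∎

*Proof of Proposition 3.4.* Let $X_0$ be the edge entering the node $\mathsf R$. With probability at least $\frac12$ we have $V_1=\mathsf R$, and we condition on this event.

Let $t_0=1<t_1<\dots$ be the successive times at which $V$ reaches a node different from the last one visited. Let $o_j=V_{t_j}$, let $c_j$ be its generation, and let $\tau$ be the first $j$ with $e(o_j)=0$. Define
$$y_j=\frac{t_j}{M\ell_{c_j}^2},\qquad U_j=2^{-e(o_j)}(1+y_j).$$

For $j<\tau$, put $h_j=(t_{j+1}-t_j)/(M\ell_{c_j}^2)$. Moving to a child multiplies $\ell_{c_j}^2$ by 4, and moving to the parent divides it by 4. Therefore
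$$\frac{U_{j+1}}{U_j}\le8h_j+\begin{cases}1/2,&o_{j+1}=o_j\mathsf R,\\ (2+y_j/2)/(1+y_j),&o_{j+1}=o_j\mathsf L,\\ 8,&o_{j+1}\text{ is the parent of }o_j.\end{cases}$$

If $y_j\ge8$, the middle value is at most $2/3$. By Lemma 7.1(a) and (b), the conditional mean of the ratio is then at most $\frac23+0.08+0.08$.

If $y_j<8$, the middle value is at most 2 and Lemma 7.1(c) also applies. The conditional mean is then at most $\frac12+0.02+0.08+0.08$.

Both bounds are below $0.9$. So $U_{j\wedge\tau}$ is a supermartingale, and $\mathbb E[U_j;\,j\le\tau]\le0.9^j\,U_0$. We have $U_0\le0.51$, while $U_\tau\ge1$ on $\{\tau<\infty\}$. Hence $\mathbb P(\tau=\infty)\ge0.49$.

On $\{\tau=\infty\}$ we have $U_j\to0$ a.s., so $c_j\ge e(o_j)\to\infty$. Between times $t_j$ and $t_{j+1}$ the chain stays on the arms at $o_j$. Thus $X_n\to\infty$ on this event, which has positive probability. ∎
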